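# A Short Proof of Asymptotic Optimality for Personalized Heparin Dosing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive dosing algorithm should eventually recommend what a clinician who knew the patient's parameters would prescribe. He and Mintz (2023) state such a guarantee for their heparin dosing algorithm PTC-SGm. Their argument uses mixed integer reformulations, profile likelihood theory, and semicontinuous approximation of random functions. We give a proof that consists of one contraction estimate and two inequalities, and that invokes no outside theorem. The statement has to be corrected first: as printed, it is vacuous when the initial coagulation level is a free parameter, and false for general compact parameter sets. We therefore add two hypotheses on the true patient, and show by counterexamples that neither can be dropped. We then obtain the original conclusion almost surely, for every bounded lower semicontinuous loss and every noise density. For continuous losses, the excess loss tends to zero even when the optimal doses are unstable.

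*Key words:* personalized healthcare, adaptive control, asymptotic optimality, parametric optimization

## 1. Introduction

A decision maker who learns a model while using it needs good estimates to lead to good decisions. In heparin dosing, neither the drug concentration nor its elimination rate is observed. Both must be inferred from noisy measurements of the activated partial thromboplastin time (aPTT). The PTC-SGm algorithm of He and Mintz (2023) fits finitely many patient scenarios to these measurements, weights each scenario by its fit, and minimizes the weighted loss.

In this paper we analyze that algorithm by measuring all weights against the true parameter. The true scenario then has weight at least one, while the others have vanishing total weight. The recommended doses are therefore nearly optimal for a single fitted patient, whose current condition approaches the true one.

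### 1.1. The Asymptotic Optimality Theorem

Theorem 1 of He and Mintz (2023) concerns the distance from the output of PTC-SGm at hour $T$ to the set of dose sequences that are optimal for the true patient. It asserts that, under their Assumptions 1–6, this distance tends to zero in probability.

We do not prove this assertion in its printed generality, because it is false (Section 5). Our Theorem 1 reaches the same conclusion with the following changes.

* We add a clearance condition and a stability condition (Assumptions B and D).
* We require excitation uniformly in the parameter, which is how the original proof uses it, and we no longer require it for the initial conditions (Assumption A).
* We drop log-concavity and mixed integer representability.

### 1.2. Related Literature

The only earlier proof we know is that of He and Mintz (2023), which follows the scheme of Mintz et al. (2023) for incentive design. It obtains lower semicontinuity from integer programming value functions (Ralphs and Hassanzadeh 2014) and convergence of the fitted parameters from profile likelihood theory (Murphy and van der Vaart 2000). It then passes to minimizers through two results of Vogel and Lachout (2003).

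The ideas we use instead are classical. Comparing a likelihood maximizer with the true parameter goes back to Wald (1949). Our passage to the limit is the argument behind the maximum theorem (Berge 1963); see also Bank et al. (1983) and Rockafellar and Wets (1998, Chapter 7). That literature also shows that minimizers can jump under small perturbations, and our first two examples realize this within the heparin model. Proposition 1 is an elementary case of a phenomenon studied by Kakutani (1948) and Shepp (1965). Proposition 3(b) is a polyhedral case of generic continuity for semialgebraic maps (Daniilidis and Pang 2011).

### 1.3. Contributions

1. We give a short, self-contained proof of the corrected theorem. It works one sample path at a time, so past doses may be chosen adaptively.
2. We account for the fact that the planning problem changes with $T$. The original argument omits this step, which is the purpose of our contraction estimate.
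3. We show that the printed statement fails in three separate ways, and we give conditions under which the added hypotheses hold.

### 1.4. Paper Overview

Section 2 recalls the model, Section 3 treats estimation, and Section 4 states the theorem. Section 5 presents the counterexamples. Proofs are in the appendix. The whole proof of the theorem is Appendix A.1, which depends on nothing in Appendix A.2.

## 2. Model Description

A patient is described by $\theta=(\alpha,b,k,y_b,y_0,y_{b0})$ in a compact set $\Theta$, where $0<\alpha<1$ and $b,k>0$. The *scenario* $s=(\alpha,b)$ takes finitely many values. Stars denote true values, and all norms are maximum norms.

Doses $u_t$ lie in a compact interval $\mathcal U\subset[0,\infty)$. The heparin level $x_t$ starts at $x_0=0$. Together with the aPTT $y_t$ and its moving baseline $y_{bt}$, it evolves by

$$x_{t+1}=\max\{\alpha x_t,\;x_t-k\}+u_{t+1},\tag{1}$$

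$$\begin{pmatrix}y_{t+1}\\ y_{b,t+1}\end{pmatrix}=A\begin{pmatrix}y_t\\ y_{bt}\end{pmatrix}+\begin{pmatrix}bx_{t+1}\\ \gamma_4y_b\end{pmatrix},\qquad A=\begin{pmatrix}\gamma_1&1-\gamma_1\\ \gamma_3&\gamma_2\end{pmatrix}.\tag{2}$$

The constants $\gamma_i\in(0,1)$ are known and satisfy $\gamma_2+\gamma_3+\gamma_4=1$. These are the dynamics of He and Mintz, with the two elimination regimes written as a maximum. The first-order branch $\alpha x_t$ applies when $(1-\alpha)x_t\le k$.

The row sums of $A$ are $1$ and $1-\gamma_4$, and its entries are positive. Hence $\|A^2\|<1$, the powers of $A$ decay geometrically, and

$$G=\sum_{i\ge0}\|A^i\|<\infty .$$

Within a scenario, the response to future doses depends only on the *current condition*

$$z_T(\theta)=\big(k,\;y_b,\;x_T(\theta),\;y_T(\theta),\;y_{bT}(\theta)\big),$$

computed from the doses actually given. We write $z_T=z_T(\theta^*)$.

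## 3. Model Parameter Estimation

### 3.1. Bayesian Estimation

At a fixed set of hours the clinician observes $\tilde y_t=y_t(\theta^*)+\epsilon_t$, where the $\epsilon_t$ are independent with density $p$. Let $n(T)$ be the set of observation hours up to $T$. The prior density $\pi$ is bounded, with $\pi(\theta^*)>0$. The likelihood and the posterior, relative to their values at the truth, are

$$\Lambda_T(\theta)=\prod_{t\in n(T)}\frac{p(\tilde y_t-y_t(\theta))}{p(\epsilon_t)},\qquad W_T(\theta)=\frac{\pi(\theta)}{\pi(\theta^*)}\Lambda_T(\theta).$$

Assumption 4 of He and Mintz reads $\max_{\|\theta-\theta^*\|\ge\delta}\lim_T\log\Lambda_T(\theta)=-\infty$ almost surely, for each $\delta>0$. This asks too much of the initial conditions.

**Proposition 1.** *Let $p$ be log-concave. Suppose $\Theta$ contains points $\theta\ne\theta^*$, arbitrarily close to $\theta^*$, that differ from it only in $(y_0,y_{b0})$. Then Assumption 4 of He and Mintz fails, whatever the doses.*

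The reason is that the initial conditions have a summable effect on the aPTT. Thus the printed theorem holds vacuously when $y_0$ ranges freely over an interval. We ask only for excitation of the lasting parameters $\xi(\theta)=(\alpha,b,k,y_b)$.

**Assumption A (Excitation).** *Almost surely, for every $\delta>0$,*
$$\sup\{\Lambda_T(\theta):\theta\in\Theta,\ \|\xi(\theta)-\xi(\theta^*)\|\ge\delta\}\to0 .$$

Here the supremum is taken before the limit. The printed formula has the opposite order, but the proof of Proposition 7 of He and Mintz uses this one. We do not claim our theorem for the opposite order. Free initial conditions are no longer an obstacle: with Laplace noise, for example, they change $\log\Lambda_T$ by at most a constant.

### 3.2. Consistency of Estimates

Accurate parameters need not give an accurate state, because an error in $k$ accumulates in the zero-order regime. We rule out indefinitely long stays in or near that regime.

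**Assumption B (Clearance).** *Almost surely, there are $N\ge1$ and $c>0$ such that any $N$ consecutive hours include one with $(1-\alpha^*)x_t(\theta^*)\le k^*-c$.*

We call such an hour *clear*. Every other hour removes more than $k^*-c$ units of heparin. So the assumption holds if, for some constant $R$, the total dose over any $m$ consecutive hours is at most $R+m(k^*-2c)$.

**Proposition 2.** *Under Assumption B, almost surely, $(z_T)$ is bounded, and $z_T(\theta_T)-z_T\to0$ for every sequence $\theta_T\in\Theta$ in the true scenario with $\xi(\theta_T)\to\xi(\theta^*)$.*

The error in $x_t$ contracts at each clear hour and grows little in between. The stable recursion (2) then carries this bound over to the aPTT.

## 4. Dose Optimization

### 4.1. Problem Formulation and Preliminaries

A plan $u\in\mathcal U^n$ for the next $n$ hours incurs a loss $\ell(y_{T+1},\dots,y_{T+n},u,y_b)$. We allow dependence on $y_b$ because therapeutic ranges are defined through it.

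**Assumption C (Loss).** *The function $\ell$ is bounded and lower semicontinuous.*

He and Mintz assume boundedness, and lower semicontinuity is the only consequence of mixed integer representability that their proof uses. A loss described by linear constraints and binary variables has a finite union of polyhedra as its epigraph. A loss given on an interval of aPTT values is extended by clipping its arguments to that interval.

Let $J_s(z,u)$ be the loss of plan $u$ from condition $z$ in scenario $s$. Since (1) and (2) are continuous, $J_s$ is jointly lower semicontinuous, and it is continuous if $\ell$ is. For the true scenario write

$$J=J_{s^*},\qquad V(z)=\min_{u\in\mathcal U^n}J(z,u),\qquad M(z)=\operatorname*{argmin}_{u\in\mathcal U^n}J(z,u).$$

The cost that He and Mintz call $\varphi$ is $J_s(z_T(\theta),u)$, and their optimal set is $M(z_T)$. They define $\varphi$ to be real valued on all plans, and we keep this convention: range limits on the states exclude no plan.

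### 4.2. Adaptive Dosing Algorithm

At hour $T$, PTC-SGm performs two steps.

1. For each scenario $s$ of $\Theta$, it finds a maximizer $\hat\theta_{T,s}$ of $W_T$ within that scenario and sets $\omega_{T,s}=W_T(\hat\theta_{T,s})$.
2. It returns a plan $\hat u_T\in\mathcal U^n$ minimizing $\sum_s\omega_{T,s}\,J_s\big(z_T(\hat\theta_{T,s}),u\big)$.

Our weights differ from the original ones by a common positive factor, which does not affect the output. Step 1 may include any constraints that $\theta^*$ satisfies, such as range limits on past states. A scenario with no feasible parameter is then omitted.

### 4.3. Asymptotic Optimality

Our last assumption concerns only the planning problems of the true patient.

**Assumption D (Stability).** *Almost surely, whenever $z_T\to z$ along a subsequence:*

*(i) $V$ is upper semicontinuous at $z$;*

*(ii) $\operatorname{dist}(u,M(z_T))\to0$ along that subsequence, for every $u\in M(z)$.*

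**Theorem 1.** *Suppose Assumptions A–C hold. Almost surely, the following are true for every choice of outputs $\hat u_T$.*

*(a) If Assumption D holds, then $\operatorname{dist}(\hat u_T,M(z_T))\to0$.*

*(b) If $\ell$ is continuous, then $J(z_T,\hat u_T)-V(z_T)\to0$, whether or not Assumption D holds.*

Part (a) is the conclusion of He and Mintz, with almost sure convergence in place of convergence in probability. The proof compares $\hat u_T$ with the best plan for the fitted true scenario and then takes a convergent subsequence.

**Remark 1.** The original argument treats $\varphi(\theta,u)$ as a single function that does not change with $T$. Our proof covers that reading with $z_T(\theta)=\theta$ and excitation in all coordinates. Assumption B and Proposition 2 are then unnecessary, and D(ii) is automatic. Condition D(i) follows from continuity of $\varphi(\cdot,u)$ at $\theta^*$, which the original proof uses implicitly when it applies the continuous mapping theorem.

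The next result gives conditions under which Assumption D holds.

**Proposition 3.** *(a) Assumption D holds if $\ell$ is continuous and $M(z)$ is a single point at each limit point $z$ of $(z_T)$.*

*(b) Suppose $\ell$ is bounded and its epigraph is a finite union of polyhedra. Then there is a finite union of hyperplanes $H\subset\mathbb R^5$ such that Assumption D holds whenever $(z_T)$ has no limit point in $H$.*

For instance, consider the loss $\sum_t|y_t-2y_b|$, which performs best in the experiments of He and Mintz. Part (a) applies whenever the target can be held exactly from each limiting condition, because the aPTT sequence determines the doses.

## 5. Counterexamples

All three examples have the single scenario $\alpha=\frac12$, $b=1$, a flat prior, Laplace noise $p(e)=\frac12\exp(-|e|)$, and $n=1$. The patient starts at baseline, so $y_0=y_{b0}=y_b$ throughout $\Theta$, and $y_b^*=2$. The state ranges are compact intervals large enough never to bind.

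**Example 1 (A barely reachable range).** Let $k=1$, $y_b\in[1,3]$ and $\mathcal U=[0,1]$, with hourly observations. All past doses are zero, and
$$\ell=\mathbf 1\{y\notin[3,5]\}+u/2 .$$

**Example 2 (A near tie).** Keep the setting of Example 1, except that $u_1=1$ and
$$\ell=\min\{|y-2|,\;|y-3|\}.$$

**Example 3 (Permanent saturation).** Let $y_b=2$, $k\in[1,2]$, $k^*=1$ and $\mathcal U=[0,3]$, with observations at the hours $j!$ for $j\ge1$. The past doses are $3,1,1,\dots$, and
$$\ell=|y-2-3g|,\qquad g=\sum_{i\ge0}(A^i)_{11}\ge1 .$$

**Proposition 4.** *Each example satisfies Assumptions 1–6 of He and Mintz, yet $\operatorname{dist}(\hat u_T,M(z_T))$ does not tend to zero in probability. Among our assumptions, Example 1 violates only D(i), Example 2 only D(ii), and Example 3 only B.*

Example 1 shows that lower semicontinuity is insufficient even when the true objective is constant in $T$. Examples 2 and 3 show that the dependence on $T$ matters even for continuous losses.

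## 6. Conclusion

Asymptotic optimality of PTC-SGm rests on three facts: wrong scenarios lose their weight, the state forgets old errors, and limits of nearly optimal plans are optimal. Each has a direct proof once the appropriate hypothesis is stated. The mixed integer structure is useful for computing the doses but is not needed for the guarantee.

## Appendix A. Proofs of Propositions in Text

### A.1. The Main Theorem

Fix a sample path on which the assumptions hold.

**Proof of Proposition 2.** Write $\alpha=\alpha^*$ and $b=b^*$. Since clear hours exist and $x_0=0$, hour $0$ is clear. So every $t\ge1$ has a clear hour $r$ with $t-N\le r<t$. This gives $x_t(\theta^*)\le k^*/(1-\alpha)+N\max\mathcal U$, and $(z_T)$ is bounded by (2) and $G<\infty$.

Take $\theta$ in the true scenario, and put
$$\Delta=\|\xi(\theta)-\xi(\theta^*)\|,\qquad E=\frac{N\Delta}{1-\alpha},\qquad e_t=|x_t(\theta)-x_t(\theta^*)| .$$
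Suppose $\Delta$ is so small that $E+\Delta\le c$. We show $e_t\le E$ by induction, starting from $e_0=0$. With $r$ as above, $e_r\le E$ gives
$$(1-\alpha)x_r(\theta)\le k^*-c+E\le k .$$
Both trajectories therefore take the first-order branch at hour $r$, and $e_{r+1}=\alpha e_r$. By (1), each further hour increases the error by at most $\Delta$. Hence $e_t\le\alpha E+N\Delta=E$.

Iterating (2) now bounds the errors in $y_T$ and $y_{bT}$ by
$$\|A^T\|\operatorname{diam}\Theta+G\,(bE+\Delta),$$
where $A^T$ is the $T$th power of $A$. All errors thus vanish as $T\to\infty$ and $\Delta\to0$. ∎

**Proof of Theorem 1.** Since $\theta^*$ is a candidate in Step 1, we have $\omega_{T,s^*}\ge W_T(\theta^*)=1$. Since the prior is bounded, Assumption A also holds for $W_T$. It follows that $\xi(\hat\theta_{T,s^*})\to\xi(\theta^*)$ and that $\omega_{T,s}\to0$ for each $s\ne s^*$. Put $\hat z_T=z_T(\hat\theta_{T,s^*})$. Proposition 2 gives $\hat z_T-z_T\to0$.

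In Step 2, compare $\hat u_T$ with any plan in $M(\hat z_T)$. Using $\omega_{T,s^*}\ge1$, we get
$$0\le J(\hat z_T,\hat u_T)-V(\hat z_T)\le(\sup\ell-\inf\ell)\sum_{s\ne s^*}\omega_{T,s}\longrightarrow0.\tag{3}$$

(a) Every subsequence has a further subsequence along which $(z_T,\hat u_T)$ converges, say to $(z,u)$. Along it $\hat z_T\to z$ as well. Lower semicontinuity of $J$, inequality (3), and D(i) give
$$J(z,u)\le\liminf J(\hat z_T,\hat u_T)\le\limsup V(\hat z_T)\le V(z).\tag{4}$$
Thus $u\in M(z)$. By D(ii),
$$\operatorname{dist}(\hat u_T,M(z_T))\le\|\hat u_T-u\|+\operatorname{dist}(u,M(z_T))\to0$$
along this subsequence. The first subsequence was arbitrary, so the whole sequence of distances tends to zero.

(b) The functions $J$ and $V$ are uniformly continuous on bounded sets, so $\hat z_T$ may be replaced by $z_T$ in the limit (3). ∎

### A.2. The Role of the Assumptions

**Proof of Proposition 1.** Let $\theta$ differ from $\theta^*$ only in the initial conditions. By (2), the numbers $d_t=y_t(\theta^*)-y_t(\theta)$ do not depend on the doses, and $\sum_t|d_t|\le G\|\theta-\theta^*\|$.

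A log-concave density is bounded, and its superlevel sets are intervals. Shifting an interval by $d$ reduces its overlap with itself by at most $|d|$. Integrating over levels gives
$$\int\min\{p(e),p(e+d)\}\,de\ge1-\|p\|_\infty|d| .$$
By independence,
$$\mathbb E\min\{1,\Lambda_T(\theta)\}\ge\prod_{t\in n(T)}\int\min\{p(e),p(e+d_t)\}\,de\ge1-\|p\|_\infty G\|\theta-\theta^*\| .$$
Choose $\theta\ne\theta^*$ so that the right side is positive. By bounded convergence, $\Lambda_T(\theta)$ cannot tend to zero almost surely. ∎

**Proof of Proposition 3.** (a) Here $J$ and $V$ are continuous, which gives D(i). If $z_T\to z$ and $w_T\in M(z_T)$, every limit point of $(w_T)$ lies in $M(z)$. So $w_T$ converges to the single point of $M(z)$, which gives D(ii).

(b) The dynamics are continuous and piecewise affine in $(z,u)$. Hence the epigraph of $J$ is a finite union of polyhedra $P_i$. Put
$$V_i(z)=\min\{r:(z,u,r)\in P_i\text{ for some }u\},$$
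with value $+\infty$ if there is no such point. These functions are polyhedral, and $V=\min_iV_i$.

Choose $H$ so that on each component $C$ of its complement, every $V_i$ is affine or identically $+\infty$, and any two agree everywhere or nowhere. Then $V$ is affine on $C$, which gives D(i).

For $z\in C$ and $u\in M(z)$, choose $i$ with $(z,u,V(z))\in P_i$. Then $V_i=V$ on $C$. Let $C$ contain the closed ball of radius $\rho$ about $z$. Write a nearby point as $z'=(1-\lambda)z+\lambda z''$, where $\|z''-z\|=\rho$ and $\lambda=\|z'-z\|/\rho$. Pick $u''$ with $(z'',u'',V(z''))\in P_i$. Convexity of $P_i$ gives $(1-\lambda)u+\lambda u''\in M(z')$. Hence $\operatorname{dist}(u,M(z'))\le\lambda\operatorname{diam}\mathcal U$, which gives D(ii). ∎

**Proof of Proposition 4.** Assumptions 1–3, 5 and 6 of He and Mintz, and our Assumption C, are immediate. In each example one coordinate of $\xi$ determines $\theta$, so Assumption A implies their Assumption 4.

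*Estimation in Examples 1 and 2.* Here $x_t\to0$, so Assumption B holds. Also $y_t(\theta)=y_b+r_t$, where $r_t$ depends only on the doses. Therefore
$$\log\Lambda_T=\sum_{t\le T}\big(|\epsilon_t|-|\epsilon_t+2-y_b|\big).$$
This is concave in $y_b$ and vanishes at $2$. By the strong law it tends to $-\infty$ at $2\pm\delta$, so Assumption A holds. For odd $T$, the estimate $\hat y_b$ is the median of the numbers $2+\epsilon_t$, clipped to $[1,3]$. Thus $\hat y_b\to2$ and $\mathbb P(\hat y_b<2)=\frac12$.

*Example 1.* The next aPTT is $y_b+u$, so $M(z_T)=\{1\}$. If $\hat y_b<2$, the range $[3,5]$ appears unreachable and $\hat u_T=0$. The distance is therefore $1$ with probability at least $\frac12$ for every odd $T$. Condition D(ii) holds because $z_T$ is constant.

*Example 2.* The next aPTT is $y_b+r+u$, where $r=r_{T+1}$ is the remaining effect of the first dose. It is positive and decays geometrically. For large $T$ we have $M(z_T)=\{1-r\}$.

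If $\hat y_b+r<2$, the fitted patient can reach $2$ but not $3$, so $\hat u_T=2-\hat y_b-r$, a quantity that tends to zero. For large odd $T$ this event has probability at least
$$\tfrac12-\mathbb P\big(\epsilon_t\in[-r,0]\text{ for some }t\le T\big)\ge\tfrac12-\tfrac{Tr}{2}\to\tfrac12 .$$
Condition D(i) holds because $\ell$ is continuous.

*Example 3.* Assumption D holds by Proposition 3(a). The true heparin level is $3$ for all $t\ge1$. Put $\eta=k-1$ and $e_t=3-x_t(\theta)$. Then $e_1=0$ and $e_{t+1}=\min\{e_t+\eta,\ (1+e_t)/2\}$, so by induction
$$1-(1-\eta/2)^{t-1}\le e_t\le\min\{1,t\eta\}.$$
The aPTT difference is $d_t=y_t(\theta^*)-y_t(\theta)=\sum_{i<t}(A^i)_{11}e_{t-i}$. It satisfies $e_t\le d_t\le g\min\{1,t\eta\}$, and $d_t\to g$ whenever $t\eta\to\infty$. Hence, almost surely and uniformly in $\eta\ge\delta$,
$$\frac{\log\Lambda_T}{|n(T)|}\to\mathbb E\big(|\epsilon_1|-|\epsilon_1+g|\big)<0 .$$
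This proves Assumption A.

Now let $t=j!$ and $T=(j+1)!-1$. Consider the event $\epsilon_t<-g$, which has probability $\frac12\exp(-g)$. On it, the last observation contributes exactly $d_t$ to $\log\Lambda_T$. The earlier ones contribute at most $g\eta\sum_{i<j}i!\le2g\eta t/j$ in absolute value.

At $\eta=1/t$, it follows that $\log\Lambda_T\ge1-\exp(-\frac12)-o(1)$. For all $\eta\le1/(4gt)$, it is at most $\frac14+o(1)$, which is smaller for large $j$. So the maximizer satisfies $\hat\eta>1/(4gt)$, and $T\hat\eta\to\infty$.

On this event the predicted next aPTT is therefore $2+2g+(u-1)+o(1)$, while the true one is $2+3g+(u-1)+o(1)$. The algorithm returns $\min\{3,1+g\}+o(1)\ge2+o(1)$, whereas the optimal dose tends to $1$.

In each example, the one condition we have not verified must fail, by Theorem 1(a). ∎
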